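# Worst-Case Lower Bounds for Orthonormalization-Free and Power Methods in $\ell_m$-Norm Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Liu proved that their orthonormalization-free algorithm PenNMF for $\ell_m$-norm maximization, $m\in(2,4]$, reaches a residual of order $K^{-1/2}$ within $K$ iterations, uniformly over data of unit Frobenius norm. We show that the exponent $1/2$ is optimal for every such $m$, both for PenNMF with the stepsizes of their theorem and for the power method. Our examples are posed on the sphere and depend on $K$. For $2<m<4$ and any $\gamma>0$, the rate $K^{-1/2-\gamma}$ already fails in a fixed dimension $O(\gamma^{-2})$. The case $m=4$ behaves differently. With stepsizes bounded away from zero, the Riemannian residual on the sphere is $2^{O(n)}/K$ for all data in $\mathbb R^n$. In dimension $O(\log K)$, however, the rate $K^{-1/2}$ is attained up to logarithmic factors, even from a uniformly random initial point with any prescribed probability below one.

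**Keywords:** $\ell_m$-norm maximization; dual principal component pursuit; orthogonality constraint; power method; lower bound

## 1. Introduction

This paper concerns the worst-case behavior of first-order algorithms for the problem

$$\min_{W\in\mathbb R^{n\times p}}\ f(W):=-\frac1m\|W^\top Y\|_m^m\quad\text{s.t.}\quad W^\top W=I_p,\tag{1}$$

where $Y\in\mathbb R^{n\times N}$, $m\in(2,4]$, and the norm is taken entrywise. Problem (1) is used for sparse dictionary learning in [2,3], where it is solved by a generalized power method [4] known as MSP or GPM. Hu and Liu [1] use the case $p=1$ for dual principal component pursuit (DPCP). Their algorithm PenNMF is $W^{k+1}=W^k-\eta_kD(W^k)$, where

$$D(W)=\nabla f(W)-W\Phi(W^\top\nabla f(W))+\beta W\big((W^\top W)^2-I_p\big)$$

and $\Phi(M)=(M+M^\top)/2$. For $\|Y\|_F=1$ and fixed admissible parameters, [1, Theorem 4] states that

$$\min_{k\le K}\|D(W^k)\|_F=O(K^{-1/2}),\tag{2}$$

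with a constant independent of the data.

There are reasons to expect a better exponent. The objective is concave, homogeneous and twice differentiable, and it is a polynomial when $m=4$. On a fixed analytic objective, bounded descent trajectories have finite length [6], which gives the rate $O(1/K)$ with a data-dependent constant.

Existing lower bounds do not decide the question. Cartis *et al.* [7] show that the exponent $1/2$ is sharp for steepest descent on specially interpolated functions. Carmon *et al.* [8,9] and Zhou [10] determine oracle complexities of general smoothness classes in high dimension. Du *et al.* [11] construct functions on which randomly initialized gradient descent is exponentially slow. None of these functions is given in the form (1). Approximating them by such objectives is not enough either, since the normalization $\|Y\|_F=1$ penalizes a large number of samples.

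The closest earlier example is Nesterov's Chebyshev–Rosenbrock function [12,13], a quartic with exponentially long descent paths. We borrow its idea of a chain of variables, each oscillating faster than its predecessor. The contrast between polynomials and functions of finite smoothness goes back to the work of Whitney [14] and Yomdin [15] on critical and near-critical values.

### 1.1. Contribution

We first prove that the exponent in (2) is optimal for every $m\in(2,4]$. The lower bound holds on the sphere for a class of ascent sequences that contains MSP and PenNMF with the parameters of [1, Theorem 4]. For $m<4$, including the value $m=3$ recommended in [1], a fixed dimension suffices to exclude any given larger exponent. For $m=4$, logarithmic dimension suffices.

For $m=4$ and $p=1$, we then show that the lower bound for these two algorithms survives random initialization, and that logarithmic dimension is necessary.

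The examples extend to every $p$ by padding. They do not cover the square case $p=n$, nor the unsafeguarded Barzilai–Borwein stepsizes used in the experiments of [1].

### 1.2. Notations and Terminologies

**Objective:** Unless stated otherwise, $p=1$ and $\|\cdot\|$ is the Euclidean norm. For data with columns $y_j$, put

$$g(w)=\sum_j|\langle y_j,w\rangle|^m,\qquad G(w)=\tfrac1m\nabla g(w),\qquad R(u)=G(u)-g(u)u.$$

We call $g$ the *function of the data*. For a unit vector $u$, the Riemannian gradient of $f$ is $-R(u)$. A sample $y$ with weight $c\ge0$ means the column $c^{1/m}y$.

**Mass:** The mass $\mu(Y)=\sum_j\|y_j\|^m$ satisfies

$$\mu(Y)\le\|Y\|_F^m\le N\mu(Y).\tag{3}$$

On the unit sphere, $g$, $\|G\|$ and $\|R\|$ are at most $\mu(Y)$. Moreover, $g$ is $4\mu(Y)$-Lipschitz and $R$ is $C\mu(Y)$-Lipschitz there. Unless stated otherwise, $C$ denotes constants depending only on $m$. We identify $\mathbb C$ with $\mathbb R^2$.

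## 2. Algorithm Description

In this section, we place both algorithms in one class. A *damped power iteration* is a sequence of unit vectors with $g(u^0)>0$ and

$$u^{k+1}=\frac{u^k+\tau_kR(u^k)}{\|u^k+\tau_kR(u^k)\|},\qquad 0\le\tau_k\le\frac1{g(u^k)}.$$

The stepsizes may be chosen by any rule. The largest choice gives MSP, and smaller choices give shifted power methods [5].

More generally, let $\kappa\in(0,1]$ and $\Delta_k=\|u^{k+1}-u^k\|$. A sequence of unit vectors is a *$\kappa$-ascent sequence* if

$$g(u^{k+1})-g(u^k)\ge\kappa\|R(u^k)\|\Delta_k,\qquad \kappa\,g(u^k)\Delta_k\le\|R(u^k)\|.\tag{4}$$

The first inequality is the descent condition of [6], and the second bounds the stepsize. Both classes of sequences are unchanged when $Y$ is rescaled.

For PenNMF, we assume a feasible initial point and

$$\beta\ge10\|Y\|_F^m,\qquad 0\le\eta_k\le\frac1{8\beta}.\tag{5}$$

These ranges contain those of [1, Theorem 4]. That theorem requires $\beta\ge228m\|Y\|_F^m$ and $\eta_k\le1/(2M_1)$, where $M_1$ is a Lipschitz constant for the gradient of the penalty function. The second radial derivative of that function on the sphere is $4\beta+(m+2)g(u)$, so $M_1\ge4\beta$.

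**Proposition 1.** *(i) Every damped power iteration is a $\frac12$-ascent sequence and satisfies*

$$g(u^{k+1})-g(u^k)\ge\frac{\tau_k\|R(u^k)\|^2}{\sqrt{1+\tau_k^2\|R(u^k)\|^2}}.\tag{6}$$

*(ii) Let $w^k$ be generated by PenNMF under (5), with $g(w^0)>0$. Then $u^k=w^k/\|w^k\|$ is a damped power iteration with $\tau_k\ge\eta_k/2$, and $\|D(w^k)\|\ge0.7\|R(u^k)\|$.*

**Proof.** (i) Let $\alpha$ be the angle of one step, so that $\tan\alpha=\tau\|R\|\le\|R\|/g$. Convexity of $g$ and the inequality $1-\cos\alpha\le\frac12\sin\alpha\tan\alpha$ give

$$g(u^+)-g(u)\ge m\big(\|R\|\sin\alpha-g\,(1-\cos\alpha)\big)\ge\|R\|\sin\alpha.$$

This is (6). Then (4) follows from $\Delta/2\le\sin\alpha$ and $\Delta\le\tan\alpha$.

(ii) Suppose $w=\rho u$ with $|\rho-1|\le0.1$. The next iterate is

$$w^+=\big[\rho-\eta\beta\rho(\rho^4-1)\big]u+\eta\big[\rho^{m-1}G(u)-\rho^{m+1}g(u)u\big].$$

Since $3\le\rho(\rho+1)(\rho^2+1)\le6$, the first bracket differs from $1$ by at most $0.1(1-3\eta\beta)$. The second term has norm at most $3\eta\mu(Y)\le0.3\eta\beta$. Hence $|\|w^+\|-1|\le0.1$, and by induction this holds for all iterates.

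The same bounds show that $w^+=cu+c'G(u)$ with $c>0$ and $c'=\eta\rho^{m-1}\ge0.7\eta$. Thus $\tau=c'/(c+c'g)\le1/g$. As $c+c'g=\langle w^+,u\rangle\le1.1$, we also have $\tau\ge\eta/2$. Finally, the component of $D(w)$ orthogonal to $u$ is $-\rho^{m-1}R(u)$. □

## 3. Worst-Case Convergence

### 3.1. Optimality of the Exponent

The main lower bound is Theorem 2. It is proved in Appendix A, together with Corollary 3.

**Theorem 2. (Lower bound)** *Fix $\kappa\in(0,1]$. For every sufficiently large $K$, there exist $Y\in\mathbb R^{n\times N}$ with $\|Y\|_F=1$ and a unit vector $u^0$ such that every $\kappa$-ascent sequence starting from $u^0$ satisfies the following.*

*(a) If $2<m<4$ and $\gamma\in(0,1)$ is fixed in advance, then*

$$\min_{k\le K}\|R(u^k)\|\ge K^{-1/2-\gamma}.$$

*Here $N\le K^\gamma$, and $n\le C\gamma^{-2}$ does not depend on $K$.*

*(b) If $m=4$, then*

$$\min_{k\le K}\|R(u^k)\|\ge K^{-1/2}(\log K)^{-C}.$$

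*Here $n\le C\log K$ and $N\le(\log K)^C$.*

**Corollary 3. (PenNMF and MSP)** *After adjusting $C$, the bounds of Theorem 2 hold for $\min_{k\le K}\|D(W^k)\|_F$ along MSP, and along PenNMF under (5). They hold for every $p$ if $n$ and $N$ are increased by $p-1$. For $p=1$, if the bound on $N$ is dropped, one can also require $YY^\top$ to be a multiple of the identity, as in the DPCP model of [1].*

### 3.2. Random Initialization

In [1], PenNMF starts from a random point. The next theorem, proved in Appendix B, shows that this does not improve the exponent when $m=4$.

**Theorem 4. (Random initial point)** *Let $m=4$ and $\delta\in(0,1)$. There is a constant $C_\delta$ such that, for every sufficiently large $K$, some $Y\in\mathbb R^{n\times N}$ with $\|Y\|_F=1$, $n\le C_\delta\log K$ and $N\le(\log K)^{C_\delta}$ has the following property. With probability at least $1-\delta$ over a uniformly random unit vector $u^0$, every damped power iteration starting from $u^0$ satisfies*

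$$\min_{k\le K}\|R(u^k)\|\ge K^{-1/2}(\log K)^{-C_\delta}.$$

### 3.3. The Quartic Case in Low Dimension

Part (a) of Theorem 2 is false for $m=4$, as the following result shows. Its proof is in Appendix C.

**Theorem 5. (Upper bound for $m=4$)** *Let $m=4$, $\|Y\|_F=1$ and $\underline\tau\in(0,1]$. Every damped power iteration with $\tau_k\ge\underline\tau$ satisfies*

$$\min_{k<K}\|R(u^k)\|\le\frac{C^n}{\underline\tau K},$$

*where $C$ is an absolute constant. In particular, the bound does not depend on $N$.*

Therefore the dimension in Theorems 2(b) and 4 has the smallest possible order.

## 4. Worst-Case Examples

In this section, we construct the samples shared by all our examples. Write $z\in\mathbb C^d$ as $z_i=|z_i|e^{\mathrm i\theta_i}$, and let $\partial_i=\partial/\partial\theta_i$. For an integer $B$, put $\varphi_i=\theta_{i+1}-B\theta_i$. Then

$$\theta_1=B^{1-d}\theta_d-\sum_{i=1}^{d-1}B^{-i}\varphi_i.\tag{7}$$

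Informally, the coordinates are gears with ratio $B$, and $\varphi_i$ is the slip between two neighbors. A weak force turns the first gear. If little slip occurs, the iterates must travel a distance of about $B^d$ with a gradient of about $B^{-d}$, which takes about $B^{2d}$ steps. We give the $i$-th coupling the weight $B^{-i}$. As a result, each coupling needs only moderate relative accuracy, and few samples suffice.

Given coefficients $b_0,\dots,b_{d-1}$, define

$$T_0=b_0|\cos\theta_1|^{m-2}\cos\theta_1\sin\theta_1,\qquad T_i=b_i\sin\varphi_i\quad(1\le i<d),\qquad T_d=0.$$

Note that $|T_0|\le b_0$, and that $T_0\ge b_0/16$ when $\theta_1\in[\pi/6,\pi/3]$.

**Lemma 6. (Gear data)** *Suppose that either $2<m<4$ and $B\ge3$ is odd, or $m=4$ and $B=3$. Let $r\in(0,1]$, $\zeta\in(0,\frac12]$, and $b_i\in[0,b]$. There are data in $\mathbb C^d$, with at most $d(B/\zeta)^C$ samples and mass at most $b(B/(r\zeta))^C$, whose function $g_1$ has two properties. If $||z_j|-r|\le\zeta r$ for all $j$, then*

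$$\big|B^{i-1}\partial_ig_1-(T_i-T_{i-1})\big|\le Cb\zeta\qquad(1\le i\le d).\tag{8}$$

*If $|z_j|=r$ for all $j$, then*

$$g_1=\mathrm{const}+\frac{b_0}m|\cos\theta_1|^m+\sum_{i=1}^{d-1}b_iB^{-i}\cos\varphi_i+O(b\zeta).\tag{9}$$

**Proof.** Let $\alpha,\alpha'$ be independent uniform angles. For odd $B$, Cauchy's cosine integral gives

$$c_B:=\mathbb E\big[|\cos\alpha|^{m-2}\cos\alpha\cos B\alpha\big]=\frac{\Gamma(m)}{2^{m-1}\,\Gamma\big(\frac{m+1+B}2\big)\,\Gamma\big(\frac{m+1-B}2\big)}.$$

For $2<m<4$, the reflection and Stirling formulas give $|c_B|\ge B^{-m}/C$. For $m=4$, we have $c_3=1/8$.

Put $\rho=\zeta|c_B|$. For $z=se^{\mathrm i\theta}$ and $z'=s'e^{\mathrm i\theta'}$ with $s,s'\in[(1-\zeta)r,(1+\zeta)r]$, define

$$E(z,z')=\frac{2}{m\rho r^m|c_B|}\,\mathbb E\Big[\big(1+\operatorname{sign}(c_B)\cos(\alpha'-B\alpha)\big)\,\big|s\cos(\theta-\alpha)+\rho s'\cos(\theta'-\alpha')\big|^m\Big].$$

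Shift $(\alpha,\alpha')$ by $(\theta,\theta')$ and use the symmetry $(\alpha,\alpha')\mapsto-(\alpha,\alpha')$. This gives

$$E=E_0(s,s')+E_1(s,s')\cos(\theta'-B\theta),$$

where

$$E_1=\frac{2}{m\rho r^mc_B}\,\mathbb E\big[\cos(\alpha'-B\alpha)\,|s\cos\alpha+\rho s'\cos\alpha'|^m\big].$$

Expand the $m$-th power to first order in $\rho$. The zeroth-order term averages to zero over $\alpha'$, and

$$E_1=\frac{s^{m-1}s'}{r^m}+O(\rho/|c_B|)=1+O(\zeta).$$

Now let $\hat E$ be obtained by replacing each uniform angle with $J=\lceil B/\rho^2\rceil$ equally spaced angles. It is the function of the $J^2$ samples $(e^{\mathrm i\alpha},\rho e^{\mathrm i\alpha'})$ with nonnegative weights, and its mass is $O(\rho^{-2}r^{-m})$.

The integrand in $E$ and its first derivatives in $\theta,\theta'$ are $O(Br^m)$-Lipschitz in $(\alpha,\alpha')$. Hence $\hat E-E$ and its angular derivatives are $O\big(B/(J\rho|c_B|)\big)=O(\zeta)$. The function

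$$g_1(z)=\frac{b_0}{mr^m}|\operatorname{Re}z_1|^m+\sum_{i=1}^{d-1}b_iB^{-i}\hat E(z_i,z_{i+1})$$

therefore satisfies (8) and (9), with the stated bounds on the samples and the mass. □

When $m=4$, the coefficient $c_B$ vanishes for all odd $B>3$. This is why the quartic examples need many gears, whereas for $m<4$ we can fix $d$ and increase $B$.

## 5. Conclusions

The exponent $1/2$ in the convergence theorem of Hu and Liu cannot be improved for any $m\in(2,4]$, and the power method is subject to the same lower bound. On spheres of fixed dimension, $m=4$ is the only exponent in this range for which these methods have a uniform $O(1/K)$ rate in every dimension. We have not determined whether the factors $K^{-\gamma}$ and $(\log K)^{-C}$ in Theorem 2 can be removed.

## Appendix A. Proof for Theorem 2 and Corollary 3

We first prove a lower bound for any background data that hold the iterates near a torus. We then construct such data for $m=4$ and for $m<4$.

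Let the $d$-dimensional torus act orthogonally on $\mathbb R^n=\mathbb C^d\times\mathbb R^{n-2d}$. On $\mathbb C^d$, its $i$-th circle rotates $z_i$ and fixes the other $z_j$. It may also act on the second factor, and we assume that its generator has operator norm at most one. We now write $\partial_i$ for the derivative along this generator. On the unit sphere,

$$|\partial_ig(u)|\le4\|R(u)\|.$$

**Lemma A1.** *There is $C_0=C_0(m)\ge2$ with the following property. Let $(m,B)$ be as in Lemma 6, and let $H\ge\max\{C_0,d,B,1/\kappa\}$. Let $\mathcal T$ be an orbit in the unit sphere on which all $|z_i|$ equal some $r\ge1/H$. Let $\mathcal U$ consist of the unit vectors within distance $1/H$ of $\mathcal T$. Suppose that:*

1. *A torus-invariant $C^1$ function $g_0$ satisfies $g_0(\mathcal T)\ge\frac12$ and $g_0(u)\le g_0(\mathcal T)-\operatorname{dist}(u,\mathcal T)^2/H$ on $\mathcal U$.*
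2. *Some data with at most $H$ samples and mass at most $H$ have a function $\tilde g_0$ whose values and gradients differ from those of $g_0$ by at most $H^{-C_0}B^{-d}$ on $\mathcal U$.*

*Then there are data $Y$ with at most $H^{C_0}$ samples, and a point $u^0\in\mathcal T$, such that every $\kappa$-ascent sequence from $u^0$ satisfies*

$$\|R(u^k)\|\ge H^{-C_0}B^{-d}\|Y\|_F^m\qquad(0\le k\le B^{2d}).$$

**Proof.** Apply Lemma 6 with $b_0=H^{-6}$, $b_1=\dots=b_{d-1}=1$ and $\zeta=H^{-8}$. The mass and the number of samples of $g_1$ are at most some $L=H^C$. Put

$$a=H^{-20}L^{-2},\qquad g=\tilde g_0+ag_1.$$

Choose $u^0\in\mathcal T$ with $\theta_1=\pi/4$ and all $\varphi_i=0$. We take $C_0$ large enough that $H^{-C_0}\le a\zeta$ and that $H$ dominates the constants below.

*Step 1: the iterates stay near $\mathcal T$.* Let $u\in\mathcal U$ and $s=\operatorname{dist}(u,\mathcal T)$. By (9) and the Lipschitz bound for $g_1$,

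$$g(u)-g(u^0)\le-\frac{s^2}H+4aLs+a\Big(\frac{b_0}2+C\zeta\Big)\le-\frac{s^2}{2H}+ab_0.\tag{A1}$$

The last inequality uses $4aLs\le s^2/(2H)+8Ha^2L^2$.

Suppose $u^k\in\mathcal U$. Since $g(u^k)\ge g(u^0)\ge\frac14$, (A1) gives $\operatorname{dist}(u^k,\mathcal T)\le H^{-12}$. The Riemannian gradient of $g_0$ vanishes on $\mathcal T$, so $\|R\|\le H^{-19}$ there. As $R$ is $CH$-Lipschitz, $\|R(u^k)\|\le CH^{-11}$. Then (4) gives $\Delta_k\le H^{-9}$, and so $u^{k+1}\in\mathcal U$.

By induction, these bounds hold for all $k$. Summing (4) and using (A1), we obtain

$$\sum_k\|R(u^k)\|\Delta_k\le aH^{-5},\qquad\sum_k\Delta_k^2\le4H^{-24}.\tag{A2}$$

Lift the angles to $\mathbb R$ along the sequence, with $\varphi_i^0=0$. In step $k$, each $\theta_i$ changes by at most $CH\Delta_k$, and each $\varphi_i$ by at most $CH^2\Delta_k$.

*Step 2: lower bounds for the residual.* Every iterate satisfies the hypothesis of (8). Sum (8) over the first $i$ indices, and use $\partial_jg_0=0$ together with assumption 2. This gives

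$$a\big(|T_i-T_0|-CH^{-7}\big)\le\sum_{j\le i}B^{j-1}|\partial_jg|\le2B^i\|R\|\qquad(1\le i\le d).\tag{A3}$$

*Step 3: the total slip is small.* Let $\sigma$ be the $\pi$-periodic function of mean one that vanishes within distance $1/20$ of $\pi\mathbb Z$ and is constant elsewhere. Put $S(t)=\int_0^t\sigma$. Then $S$ is $2$-Lipschitz and $|S(t)-t|\le1/20$.

If $S(\varphi_i^{k+1})\ne S(\varphi_i^k)$, then $|\sin\varphi_i^k|\ge1/30$, because $\varphi_i$ moves by at most $CH^{-7}$ in one step. In that case, (A3) gives $B^{-i}\le C\|R(u^k)\|/a$. Hence, in all cases,

$$B^{-i}\big|S(\varphi_i^{k+1})-S(\varphi_i^k)\big|\le\frac{CH^2}a\|R(u^k)\|\Delta_k.$$

Summing over the steps and over $i$, and using (A2), we find that for every $k$,

$$\sum_{i<d}B^{-i}|\varphi_i^k|\le\frac1{40}+CH^{-2}.$$

*Step 4: the first gear barely moves.* For $k\le B^{2d}$, the Cauchy–Schwarz inequality and (A2) give

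$$B^{1-d}|\theta_d^k-\theta_d^0|\le B^{1-d}\cdot CH\sqrt k\,H^{-12}\le CH^{-10}.$$

By (7), $\theta_1^k\in[\pi/6,\pi/3]$, so $T_0\ge H^{-6}/16$. Taking $i=d$ in (A3) yields

$$\|R(u^k)\|\ge aH^{-6}B^{-d}/C.$$

Finally, (3) gives $\|Y\|_F^m\le2H(H+L)$. The lemma follows for $C_0$ large enough. □

**Lemma A2. (Background for $m=4$)** *On $\mathbb C^d=\mathbb R^n$, the form*

$$g_0(z)=\|z\|^4-\frac1{10}\sum_i|z_i|^4$$

*is the function of data with at most $n^4$ samples and mass at most $n^2$.*

**Proof.** Let $\omega$ be uniform on the unit sphere, and let $\omega'$ have independent coordinates uniform on the unit circle. Then

$$\frac{n(n+2)}3\,\mathbb E\langle\omega,z\rangle^4=\|z\|^4,\qquad\frac43\,\mathbb E\langle\omega',z\rangle^4=\|z\|^4-\frac12\sum_i|z_i|^4.$$

Combining these with weights $4/5$ and $1/5$ represents $g_0$ by a positive measure on the unit sphere of total mass at most $n^2$. Carathéodory's theorem replaces this measure by at most $n^4$ atoms with the same fourth moments, and hence with the same total mass. □

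**Lemma A3. (Background for $m<4$)** *Fix $2<m<4$, $d\ge2$ and $\kappa$. For every sufficiently large odd $B$, the assumptions of Lemma A1 hold with $H=B$ and $n=d(d+1)+1$.*

**Proof.** In this proof, constants may depend on $d$. Let $\ell=d(d+1)$, and write $x=(z,v)\in\mathbb C^d\times\mathbb C^{d(d-1)/2}=\mathbb R^\ell$. Let the torus multiply $v_{ij}$ by the same phase as $z_iz_j$. The cubic form

$$P(x)=\sum_{i<j}\operatorname{Re}(z_iz_j\overline{v_{ij}})$$

is invariant. It is also harmonic, because each real monomial involves three distinct variables.

Let $t_i=|z_i|^2/\|z\|^2$, and let $\psi$ be the angle between $v$ and $(z_iz_j)_{i<j}$. Then

$$P(x)=\|v\|\,\|z\|^2\cdot\Big(\frac{1-\sum_it_i^2}2\Big)^{1/2}\cdot\cos\psi.$$

On the unit sphere, the three factors have nondegenerate maxima at $\|z\|^2=2/3$, at $t_i\equiv1/d$, and at $\psi=0$, respectively. Thus $P$ attains its maximum $P_*$ on a single orbit. Near this orbit, $P_*-P$ is at least a positive constant times the squared distance to it.

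Let $\omega$ be uniform on the unit sphere of $\mathbb R^\ell$. For $A>0$ and a small $\epsilon>0$, define

$$g_0(w_0,x)=\mathbb E\big[(1+\epsilon P(\omega))\,|w_0+A\langle\omega,x\rangle|^m\big].$$

Write a unit vector as $(\cos\alpha,\sin\alpha\,\hat x)$ with $\|\hat x\|=1$. By the Funk–Hecke formula,

$$g_0=F(\alpha)+\epsilon F_3(\alpha)P(\hat x),$$

so $g_0$ is torus-invariant. The identity $\mathbb E[\langle\omega,\hat x\rangle^3P(\omega)]=6P(\hat x)/(\ell(\ell+2)(\ell+4))$ and the binomial series give

$$F_3(\alpha)=\binom m3\frac{6A^3\alpha^3}{\ell(\ell+2)(\ell+4)}+O(\alpha^5).$$

This is positive for small $\alpha>0$, locally uniformly in $A$.

Next we choose $A$. With $s=\tan^2\alpha$, the function $\log F$ is analytic in $s$ near zero, and its linear coefficient is $\binom m2A^2/\ell-m/2$. This coefficient vanishes at $A^2=\ell/(m-1)$. At that value, the quadratic coefficient is

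$$\binom m4\frac{3\ell}{(\ell+2)(m-1)^2}-\frac{m(m-2)}8=\frac{m(m-2)}8\Big(\frac{\ell(m-3)}{(\ell+2)(m-1)}-1\Big)<0.$$

Hence, for slightly larger $A$, the function $F$ has a nondegenerate local maximum at an arbitrarily small positive angle. Fix $A$ so that $F>1$, $F_3>0$ and $A\tan\alpha<\frac12$ at this angle.

Now fix $\epsilon$ so small that $1+\epsilon P\ge0$ on the sphere, and that $F+\epsilon P_*F_3$ has a nondegenerate local maximum at some $\alpha_0$ where the same three inequalities hold. Let

$$\mathcal T=\{\alpha=\alpha_0,\ P(\hat x)=P_*\}.$$

Since $g_0=(F+\epsilon P_*F_3)-\epsilon F_3(P_*-P)$, assumption 1 of Lemma A1 holds for all large $H$.

It remains to discretize. By Carathéodory's theorem, the measure defining $g_0$ can be replaced by a positive measure on the sphere with at most $(q+1)^\ell$ atoms and the same moments up to degree $q$. The mass is unchanged. Near $\mathcal T$ we have $A\|x\|\le w_0/2$, so the binomial series shows that values and gradients change by $O(q2^{-q})$. Some $q=O(\log B)$ makes this smaller than $\frac12B^{-C_0-d}$. For large $B$ we have $(q+1)^\ell\le B$, which proves assumption 2. □

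**Proof of Theorem 2.** (a) Take $d=\lceil C_0/\gamma\rceil$, and let $B$ be the least odd integer with $B^{2d}\ge K$. Apply Lemmas A1 and A3, and rescale to $\|Y\|_F=1$. For large $K$, we have $N\le B^{C_0}\le K^\gamma$, and the residual is at least $B^{-C_0-d}\ge K^{-1/2-\gamma}$.

(b) Take $B=3$, $d=\lceil\log_9K\rceil$, $n=2d$ and $H=n^4$. Use Lemma A2 with $\tilde g_0=g_0$ and $\mathcal T=\{|z_i|=d^{-1/2}\text{ for all }i\}$. On the unit sphere,

$$g_0(\mathcal T)-g_0(z)=\frac1{10}\sum_i\Big(|z_i|^2-\frac1d\Big)^2\ge\frac{\operatorname{dist}(z,\mathcal T)^2}{10d}.$$

Lemma A1 applies for large $K$ and gives the claim after rescaling. □

**Proof of Corollary 3.** The case $p=1$ follows from Proposition 1 and Theorem 2 with $\kappa=\frac12$. Here and below, constant factors and powers of $n$ are absorbed by halving $\gamma$ or increasing $C$.

For $p>1$, use the data $\operatorname{diag}(Y,\epsilon I_{p-1})$ with small $\epsilon>0$, and the initial point $\operatorname{diag}(u^0,I_{p-1})$. Both algorithms preserve this block form and leave the second block fixed. In the first block they perform the iteration for $p=1$.

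For the last claim, let $\lambda$ be the largest eigenvalue of $YY^\top$. Append to $Y$ a total of $J$ copies of the matrix $J^{-1/2}(\lambda I-YY^\top)^{1/2}$. The new Gram matrix is $\lambda I$, so $\|Y\|_F^m$ grows by a factor of at most $n^{m/2}$. The added mass is $O(J^{1-m/2})$. For large $J$, the added function can therefore be absorbed into $\tilde g_0$ in the proof of Lemma A1. The residual estimate in that proof uses the number of samples only to bound $\|Y\|_F$. □

## Appendix B. Proof for Theorem 4

We use several gear trains, so that at least one is likely to start in a slow position. The argument differs from Appendix A, because a random initial point does not satisfy (A2). In this appendix, constants may depend on $\delta$.

**The data.** Put

$$d=\lceil\log_9K\rceil+1\ge6,\qquad q=\lceil(40\pi)^5\log(2/\delta)\rceil,\qquad\ell=qd,\qquad r=\ell^{-1/2}.$$

Let $g_0$ be the form of Lemma A2 on $\mathbb C^\ell$, and split the coordinates into $q$ trains of length $d$. On each train, apply Lemma 6 with $B=3$ and

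$$b_0=1,\qquad b_i=20(i+1)\quad(1\le i\le4),\qquad b_i=i+1\quad(5\le i<d).$$

Take $\zeta=1/(Cd^2)$, so that the right side of (8) is at most $1/(32d)$.

Let $g$ be $g_0$ plus $a$ times the sum of the $q$ gear functions, and let $\nu$ be the mass of this added part. Put

$$r_0=\frac{\sqrt{\delta/2}}{\ell},\qquad\vartheta=\frac{\zeta^2}{20\ell^2}.$$

We choose $a=d^{-C}$ so small that

$$\nu\le10^{-4}r_0^3\vartheta^2,\qquad a\le\frac{r^2}{2560\,d^2}.\tag{A4}$$

Both $N$ and $\|Y\|_F^4$ are at most $d^C$. On the sphere $g\ge0.9$, so $\tau_k\le2$.

Write $t_j=|z_j|^2$ and $Q=\sum_jt_j^2$. The residual $R^0$ of $g_0$ satisfies

$$R^0_j=\frac{(Q-t_j)z_j}{10},\qquad\|R-R^0\|\le\nu.\tag{A5}$$

By (6), the iterates never leave the set

$$\Omega=\Big\{u:\ g(u)\ge1-\frac1{10\ell}-\vartheta\Big\}$$

once they have entered it.

**Lemma A4.** *Suppose $\min_j|z_j^0|\ge r_0$. As long as $u^k\notin\Omega$, we have $\|R(u^k)\|\ge r_0\vartheta/2$. Up to and including the step that enters $\Omega$, each angle moves by at most $1/200$ in total.*

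**Proof.** Consider an iterate outside $\Omega$ with $s:=\min_j|z_j|\ge r_0$, and put $x=(Q-s^2)/10$. Since $g\ge g_0=1-Q/10$ and $s^2\le1/\ell$, we have $x>\vartheta$. In particular $\nu\le sx/4$, and (A5) gives

$$\|R\|\ge sx-\nu\ge r_0\vartheta/2.$$

The number $Q$ is the mean of the $t_j$ under the weights $t_j$. Therefore

$$\|R^0\|^2\le\frac1{100}\sum_jt_j(t_j-s^2)^2\le\frac x{10}.$$

It follows that $\|u+\tau R\|\le1+\tau\|R\|^2\le1+\tau x/2$.

On the other hand, the map $y\mapsto y(1+\tau(Q-y^2)/10)$ is increasing on $[0,1]$. Every complex coordinate of $u+\tau R$ thus has modulus at least

$$s(1+\tau x)-\tau\nu\ge s(1+3\tau x/4).$$

Hence $s$ does not decrease, and the first claim follows by induction.

Since $g$ varies by less than one and $\tau\|R\|\le1$, (6) gives $\sum\tau_k\le8/(r_0\vartheta)^2$ over the steps in question. The field $R^0$ has no angular component, so each step changes an angle by at most $2\tau_k\nu/r_0$. The second claim now follows from (A4). □

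**Lemma A5.** *Suppose $u^{k_0}\in\Omega$, and that in one train $|\theta_1-\pi/4|\le1/20$ and $|\varphi_i|\le1/20$ for $1\le i\le4$, modulo $2\pi$. Then*

$$\|R(u^k)\|\ge\frac{a\,3^{-d}}{64}\qquad(k_0\le k\le k_0+K).$$

**Proof.** On $\Omega$, we have $\sum_j(t_j-1/\ell)^2\le10(\vartheta+\nu)\le\zeta^2/\ell^2$. Hence $||z_j|-r|\le\zeta r$, and (A5) gives $|\tau R_j|\le|z_j|/10$.

The angular component of $R_j$ is $\partial_jg/(4|z_j|)$. By (8), one step in the chosen train therefore has the form

$$\theta_j^+-\theta_j=\chi_j\lambda\,3^{1-j}(T_j-T_{j-1}+e_j),\tag{A6}$$

where

$$\chi_j\in[\tfrac12,2],\qquad|e_j|\le\frac1{32d},\qquad\lambda=\frac{\tau a}{4r^2}\le\frac1{2560\,d^2}.$$

We now confine each lifted $\varphi_i$ to an interval $I_i$ containing its value at time $k_0$. For $i\le4$, take $I_i=[-\arcsin\frac1{20},\arcsin\frac1{20}]$. For $i\ge5$, take as right endpoint the nearest point of $\pi/2+2\pi\mathbb Z$ on the right of that value, and as left endpoint the nearest point of $-\pi/2+2\pi\mathbb Z$ on its left. In both cases $|T_i|\le i+1$ on $I_i$. Moreover, $T_i=i+1$ at the right endpoint and $T_i=-(i+1)$ at the left endpoint.

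Suppose that $\varphi_i\in I_i$ for all $i$ at some iterate. Then (A6) gives

$$|\theta_j^+-\theta_j|\le4d\lambda\,3^{1-j},\qquad b_i|\varphi_i^+-\varphi_i|\le20d\cdot16d\lambda\le\frac18.$$

If $\varphi_i$ crossed the right endpoint in this step, we would have $T_i\ge i+\frac78$ before the step. Since $|T_{i-1}|\le i$ and $|T_{i+1}|\le i+2$, (A6) would then give

$$\varphi_i^+-\varphi_i\le\lambda3^{-i}\Big(2\cdot\frac54-9\cdot\frac12\cdot\frac34\Big)\le0,$$

which is a contradiction. The left endpoint is treated in the same way. Thus $\varphi_i\in I_i$ at all later iterates.

Consequently, $\varphi_i$ stays within $0.11$ of its initial value for $i\le4$, and within $2\pi$ for $i\ge5$. During $K\le9^{d-1}$ steps, $3^{1-d}\theta_d$ changes by at most $4d\lambda\le0.01$. By (7),

$$\Big|\theta_1-\frac\pi4\Big|\le0.05+\frac{0.11}2+\frac{2\pi}{162}+0.01<\frac\pi{12}.$$

Hence $T_0\ge1/16$. Summing (8) over the train gives

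$$\frac a{32}\le\sum_j3^{j-1}|\partial_jg|\le2\cdot3^d\|R\|,$$

as claimed. □

**Proof of Theorem 4.** At a uniformly random initial point, each $t_j$ has the distribution $\mathrm{Beta}(1,\ell-1)$. Thus $\min_j|z_j^0|<r_0$ has probability at most $\ell^2r_0^2=\delta/2$.

The initial angles are independent and uniform, and so are $\theta_1,\varphi_1,\dots,\varphi_4$ in each train. A given train satisfies $|\theta_1-\pi/4|\le1/40$ and $|\varphi_i|\le1/40$ for all $i\le4$ with probability $(40\pi)^{-5}$. By the choice of $q$, some train does so with probability at least $1-\delta/2$.

Suppose both events occur. Lemma A4 bounds the residual until the iterates enter $\Omega$. If they enter it, then at that time $\theta_1$ and each $\varphi_i$ have moved by at most $1/50$, so Lemma A5 applies. Since $3^d\le9\sqrt K$, in both phases

$$\|R(u^k)\|\ge d^{-C}K^{-1/2}\qquad(k\le K).$$

Rescaling to $\|Y\|_F=1$ completes the proof. □

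## Appendix C. Proof for Theorem 5

We count near-critical values, following the idea of [15]. We use two published bounds for the zero set in $\mathbb R^s$ of a polynomial of degree $e\ge2$.

- It has at most $e(2e-1)^{s-1}$ connected components [16].
- A component contained in a ball of radius $\rho$ has geodesic diameter at most $2\rho\,v_s\,e(4e-5)^{s-2}$, where $v_s=2\Gamma(\frac12)\Gamma(\frac{s+1}2)/\Gamma(\frac s2)$ [17].

For $\xi\in(0,1]$, consider the set

$$Z_\xi=\big\{(u,t)\in\mathbb R^{n+1}:\ (\|u\|^2-1)^2+(\|R(u)\|^2+t^2-\xi^2)^2=0\big\}.$$

As $m=4$, it is defined by a polynomial of degree at most $20$. It lies in the ball of radius $2$, and it projects onto the set of unit vectors with $\|R(u)\|\le\xi$.

Along a path in $Z_\xi$, the value of $g$ changes by at most $4\xi$ times the length of the path. By the two bounds above, the values of $g$ on $\{\|R\|\le\xi\}$ therefore lie in at most $C^n$ intervals, each of length at most $C^n\xi$.

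The sequence $g(u^k)$ is nondecreasing. By (6), every step with $\|R(u^k)\|\in(\xi/2,\xi]$ increases it by at least $\underline\tau\xi^2/6$. The number of such steps is thus at most

$$C^n\Big(1+\frac{6C^n}{\underline\tau\xi}\Big)\le\frac{C_1^n}{\underline\tau\xi},$$

where $C_1$ is an absolute constant.

Let $\varepsilon=\min_{k<K}\|R(u^k)\|$, which we may assume to be positive. Since $\|R\|\le1$, summing over $\xi=1,\frac12,\frac14,\dots$ with $\xi\ge\varepsilon$ gives $K\le2C_1^n/(\underline\tau\varepsilon)$. □
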